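\documentclass[12pt,reqno]{amsart}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\TW}{\mathrm{TW}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathbf{i}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title[Fluctuations in skew-symmetric factor models]{A Short Proof of the Fluctuation Theorem for Skew-Symmetric Factor Models}
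\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper gives a short proof of the joint fluctuation theorem of Bykhovskaya, Espana, and Fan for a low-rank skew-symmetric signal in Gaussian noise. The theorem states that each cluster of outliers fluctuates like the spectrum of a GUE matrix, that the next eigenvalue has the Tracy--Widom $F_2$ limit, and that these limits are independent. Sylvester's law of inertia expresses the joint distribution function through a matrix of fixed size, evaluated at finitely many deterministic points. One elementary estimate of a resolvent trace then handles both the outliers and the edge. The only random matrix result taken from the literature is the Tracy--Widom limit for pure noise; in particular, no local semicircle law is invoked. We also give short proofs of the almost-sure limits of the eigenvalues and of the canonical angles when the noise has a finite fourth moment.
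\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A table of net flows or of pairwise margins changes sign under transposition. \citet{BEF} model such a table as
\begin{equation}\label{eq:model}
X_n=\sum_{j=1}^r\theta_j\bigl(u_jv_j^\top-v_ju_j^\top\bigr)+\frac1{\sqrt n}\mathcal E_n,
\end{equation}
where the directions $u_j,v_j$ are orthonormal and $\mathcal E_n$ is skew-symmetric noise with entries of variance $\sigma^2$. Their main result \citep[Theorem~3.5]{BEF} identifies the joint limit law of the leading eigenvalues of $\ii X_n$ under Gaussian noise. It supplies confidence intervals for the strengths $\theta_j$ and critical values for detecting a factor. The original proof is long and relies on averaged and isotropic local semicircle laws.

In this paper, we prove the same theorem, under the same hypotheses, by computing the limit of the joint distribution function directly.

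\subsection{Signal strength}

A strength $\theta>\sigma$ of multiplicity $k$ creates $k$ eigenvalues near $\theta+\sigma^2/\theta$, with $\mathrm{GUE}(k)$ fluctuations of order $n^{-1/2}$. If no strength equals $\sigma$, the first eigenvalue after the outliers has Tracy--Widom fluctuations of order $n^{-2/3}$ around $2\sigma$, asymptotically independent of the outliers.

Our proof rests on one exact equivalence. Delete the $2r$ signal directions from $\ii X_n$, which leaves a minor consisting of pure noise. For $x$ above the spectrum of this minor, Schur complementation gives a $2r\times2r$ Hermitian matrix $M(x)$ such that
\[
\lambda_j(\ii X_n)\le x\quad\Longleftrightarrow\quad\lambda_j(M(x))\le x,\qquad j=1,\ldots,2r.
\]
The index $j$ is the same on both sides. There are therefore no roots to locate, count, or order, and multiplicities need no separate treatment. Since a distribution function is evaluated at deterministic points, no estimate has to be uniform in $x$.

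\subsection{Signal directions}

The other limit theorems of \citet{BEF} give the almost-sure limits of the extreme eigenvalues and of the angles between the true and estimated factor planes. They require only a finite fourth moment. Our proof of the fluctuation theorem uses neither of them, but we include short proofs of both. The eigenvalue limits follow from another inertia count. The angles are then obtained by differentiating these limits with respect to the strengths.

\subsection{Relation to existing theory}

The closest work, and the only earlier proof of the theorem that we know, is \citet{BEF}. That proof starts from a determinant equation for the compressed resolvent of the full noise matrix. It establishes uniform convergence of this resolvent and its derivative from the isotropic local law, and locates the outliers by Rouch\'e's theorem. One Schur complement gives a central limit theorem for the resolvent, and a second one is linearized at its random roots. The edge is treated first without and then with outliers, and is afterwards compared with the edge of a minor. Here these steps are replaced by the equivalence above, one scalar estimate (Lemma~\ref{lem:trace}), and Temple's inequality.

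We keep several ideas from that paper: the GUE block and the complex Gaussian columns hidden in the real noise, conditioning on a minor to obtain independence, and the reduction of the pure-noise edge to the Laguerre ensemble. The use of a noise eigenvector as a trial vector, the comparison of real and complex spectral parameters, and the truncation in Appendix~\ref{app:first} also appear there. None of its results is assumed.

The remaining ingredients also have precedents. The phase transition is due to \citet{BBP} and, for the deformed GUE, to \citet{Peche}. Schur complements onto the signal coordinates are used by \citet{Paul}, \citet{BaiYao}, and \citet{CDF}. \citet{BGM} obtain outlier laws from the signs of a determinant at deterministic points. They and \citet{KY} also prove that non-outliers stick to noise eigenvalues, using finer information on the noise spectrum than we need. Lemma~\ref{lem:trace} follows the method of integration by parts and the Poincar\'e inequality in \citet{Pastur} and \citet{HT}; absorbing the error into the spectral parameter is a device of the latter paper. Temple's inequality is from \citet{Temple} and \citet{Kato}, and \citet{CTP} apply it to signal eigenvalues of random matrices. The approximate integration by parts in Appendix~\ref{app:first} goes back to \citet{KKP}. Deducing eigenvector overlaps from eigenvalue limits is the Hellmann--Feynman argument, used for spiked models by, for example, \citet{BCSH}.

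\subsection{Outline of the paper}

Section~\ref{sec:setting} lists the assumptions. Sections~\ref{sec:values} and~\ref{sec:vectors} state the results on eigenvalues and eigenvectors, and Section~\ref{sec:conclusion} offers closing remarks. The complete proof of the fluctuation theorem occupies Appendices~\ref{app:prelim} and~\ref{app:fluct}. Appendices~\ref{app:first} and~\ref{app:angles} treat the two almost-sure results.

\smallskip
\noindent\textit{Notation.}
The $j$th largest eigenvalue of a Hermitian matrix $B$ is $\lambda_j(B)$. The symbol $\|\cdot\|$ stands for the Euclidean or operator norm, $\Rightarrow$ for convergence in law, and $\TW_2$ for a variable with the continuous Tracy--Widom distribution function $F_2$. A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts. A standard $\mathrm{GUE}(k)$ matrix is Hermitian of size $k$, with $\mathcal N(0,1)$ entries on the diagonal and standard complex Gaussian entries above it, all independent.

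\section{Setting}\label{sec:setting}

We consider \eqref{eq:model} as $n\to\infty$, under the assumptions of \citet{BEF}.

\begin{assumption}\label{ass:noise}
The matrix $\mathcal E_n$ is real and skew-symmetric. Its entries above the diagonal come from a single i.i.d.\ array $(\eps_{ab})_{1\le a<b<\infty}$ with $\E\eps_{ab}=0$, $\E\eps_{ab}^2=\sigma^2>0$, and $\E\eps_{ab}^4<\infty$.
\end{assumption}

\begin{assumption}\label{ass:signal}
The integer $r\ge1$ and the numbers $\theta_1\ge\cdots\ge\theta_r>0$ do not depend on $n$. The vectors $u_1,v_1,\ldots,u_r,v_r\in\R^n$ are nonrandom and orthonormal.
\end{assumption}

For $j\le r$, put $w_j=(u_j-\ii v_j)/\sqrt2$ and $w_{2r+1-j}=\overline{w_j}$. The matrix $U=(w_1\ \cdots\ w_{2r})$ has orthonormal columns, and
\[
H:=\ii X_n=W+U\Theta U^*,\qquad W=\frac{\ii\mathcal E_n}{\sqrt n},\qquad
\Theta=\diag(\theta_1,\ldots,\theta_r,-\theta_r,\ldots,-\theta_1).
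\]
We abbreviate $\lambda_j=\lambda_j(H)$ and let $m=\#\{j:\theta_j>\sigma\}$. Because $\overline H=-H$, we have $\lambda_{n+1-j}=-\lambda_j$. Each statement about the top of the spectrum thus gives its mirror image at the bottom.

\section{Eigenvalue asymptotics}\label{sec:values}

\subsection{First-order asymptotics}

The locations of the leading eigenvalues depend on the noise only through its variance.

\begin{theorem}[{\citealp[Theorem~3.2]{BEF}}]\label{thm:first}
Under Assumptions~\ref{ass:noise} and~\ref{ass:signal}, almost surely, $\lambda_j\to\theta_j+\sigma^2/\theta_j$ for $j\le m$, and $\lambda_j\to2\sigma$ for each fixed $j>m$.
\end{theorem}

\subsection{Second-order asymptotics}

We now state the main theorem. Denote the distinct values among $\theta_1,\ldots,\theta_m$ by $\vartheta_1>\cdots>\vartheta_s$ and their multiplicities by $k_1,\ldots,k_s$. Put $p_\ell=k_1+\cdots+k_{\ell-1}$.

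\begin{theorem}[{\citealp[Theorem~3.5]{BEF}}]\label{thm:main}
Let Assumptions~\ref{ass:noise} and~\ref{ass:signal} hold with Gaussian $\eps_{ab}$, and let $\mathcal G_\ell$, $\ell\le s$, be independent standard $\mathrm{GUE}(k_\ell)$ matrices. Then, jointly in $1\le\ell\le s$ and $1\le b\le k_\ell$,
\begin{equation}\label{eq:main-outliers}
\sqrt n\Bigl(\lambda_{p_\ell+b}-\vartheta_\ell-\frac{\sigma^2}{\vartheta_\ell}\Bigr)
\Longrightarrow\sigma\sqrt{1-\frac{\sigma^2}{\vartheta_\ell^2}}\;\lambda_b(\mathcal G_\ell).
\end{equation}
If in addition no $\theta_j$ equals $\sigma$, then
\begin{equation}\label{eq:main-edge}
\frac{n^{2/3}}{\sigma}(\lambda_{m+1}-2\sigma)\Longrightarrow\TW_2
\end{equation}
jointly with \eqref{eq:main-outliers}, with $\TW_2$ independent of $\mathcal G_1,\ldots,\mathcal G_s$. The case $m=0$ is allowed.
\end{theorem}

When all $k_\ell$ equal one, the limits in \eqref{eq:main-outliers} are independent Gaussians, as in \citet[Theorem~3.4]{BEF}. The next three paragraphs are a guide to the proof, with $\sigma=1$. They refer to the decomposition
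\[
M(x)=\Theta+g_n(x)I+n^{-1/2}Y(x),
\]
where $g_n$ is the normalized resolvent trace of the noise minor and $Y(x)$ is centered given that minor. The limit of $g_n$ is the Stieltjes transform $g$ of the semicircle law.

\smallskip
\noindent\textit{Outliers.}
Take $\rho=\vartheta_\ell+1/\vartheta_\ell$ and $x=\rho+t/\sqrt n$. To first order, the inequality $\lambda_{p_\ell+b}(M(x))\le x$ says that the $b$th eigenvalue of a diagonal block of $Y(\rho)$ is at most $\kappa t$, where $\kappa=1-g'(\rho)$. By the classical central limit theorem, that block tends to $\sqrt\kappa\,\mathcal G_\ell$. The scale in \eqref{eq:main-outliers} is $\kappa^{-1/2}$.

\smallskip
\noindent\textit{Edge.}
Just above the spectrum of the minor, $M(x)$ is close to $\Theta+I$, which has only $m$ eigenvalues in $[2,\infty)$. So $\lambda_{m+1}$ cannot exceed the top eigenvalue of the minor by an amount of order $n^{-2/3}$. Temple's inequality shows that it falls short of that eigenvalue by at most $O_\P(n^{-1})$.

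\smallskip
\noindent\textit{Independence.}
The edge is therefore asymptotically a function of the minor, while the outlier limit holds conditionally on the minor.

\section{Eigenvector asymptotics}\label{sec:vectors}

Let $\theta_j>\sigma$ have multiplicity one. By Theorem~\ref{thm:first}, almost surely $\lambda_j$ is eventually simple and positive. Write a corresponding unit eigenvector as $\widehat w_j=(\widehat u_j-\ii\widehat v_j)/\sqrt2$ with $\widehat u_j,\widehat v_j\in\R^n$. It is orthogonal to its complex conjugate, which is an eigenvector for $-\lambda_j$, so $\widehat u_j$ and $\widehat v_j$ are orthonormal. The projection onto the estimated factor plane is $\widehat\Pi_j=\widehat u_j\widehat u_j^\top+\widehat v_j\widehat v_j^\top$.

\begin{theorem}[{\citealp[Theorem~4.1]{BEF}}]\label{thm:angles}
Under Assumptions~\ref{ass:noise} and~\ref{ass:signal}, if $\theta_j>\sigma$ has multiplicity one, then almost surely
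\[
(u_j\ \ v_j)^\top\,\widehat\Pi_j\,(u_j\ \ v_j)\longrightarrow\Bigl(1-\frac{\sigma^2}{\theta_j^2}\Bigr)I_2.
\]
\end{theorem}

The eigenvalues of the matrix on the left are the squared cosines of the two canonical angles. Their common limit is the derivative of $\theta\mapsto\theta+\sigma^2/\theta$ at $\theta_j$, and it arises in the proof in exactly this way.

\section{Conclusion}\label{sec:conclusion}

The paper derives the outlier laws, the edge law, and their independence from a single Schur complement. Apart from the pure-noise edge limit, the argument needs only linear algebra, Gaussian integration by parts, the Gaussian Poincar\'e inequality, and Lyapunov's central limit theorem. Like the original theorem, it leaves open the edge law at a critical strength and the fluctuations under non-Gaussian noise. In the first case the strict inequality in \eqref{eq:edge-limit} below fails. In the second, the signal can no longer be rotated onto coordinate axes.

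\appendix

\section{Preliminaries and general estimates}\label{app:prelim}

Dividing $H$ by $\sigma$ reduces all three theorems to the case $\sigma=1$, which we assume from now on.

\subsection{Notation and algebraic preliminaries}

Let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$ and $g(z)=\int(z-t)^{-1}\mu_{\rm sc}(dt)$. This function is analytic off $[-2,2]$ and satisfies $|g|\le1$ and $g+1/g=z$. For $\Im z>0$, it is the only solution of this equation in the lower half-plane. Since $(g-1)^2=(z-2)g$, we have $|g(z)-1|\le|z-2|^{1/2}$. For $\rho_\ell=\vartheta_\ell+1/\vartheta_\ell$,
\begin{equation}\label{eq:g}
\vartheta_\ell+g(\rho_\ell)=\rho_\ell,\qquad
\kappa_\ell:=1-g'(\rho_\ell)=\bigl(1-\vartheta_\ell^{-2}\bigr)^{-1}.
\end{equation}

In any dimension, let $e_a$ be the coordinate vectors and $D_{ab}=\ii(e_ae_b^\top-e_be_a^\top)$. Thus $W=n^{-1/2}\sum_{a<b}\eps_{ab}D_{ab}$. Multiplying out gives, for every square matrix $B$,
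\begin{equation}\label{eq:D}
\sum_{a<b}D_{ab}BD_{ab}=(\Tr B)I-B^\top,\qquad
\sum_{a<b}|\Tr(D_{ab}B)|^2\le2\Tr(B^*B).
\end{equation}

We also recall first-order perturbation theory for a multiple eigenvalue.

\begin{lemma}\label{lem:pert}
Let $B$ be a Hermitian $2r\times2r$ matrix, and let $B_\ell$ be its principal block with indices $p_\ell+1,\ldots,p_\ell+k_\ell$. As $\|B\|\to0$,
\[
\lambda_{p_\ell+b}(\Theta+B)=\vartheta_\ell+\lambda_b(B_\ell)+O(\|B\|^2),\qquad 1\le b\le k_\ell.
\]
\end{lemma}

\begin{proof}
Set $K_{ij}=B_{ij}/(\Theta_{ii}-\Theta_{jj})$ if $\Theta_{ii}\ne\Theta_{jj}$, and $K_{ij}=0$ otherwise. Then $K^*=-K$, so $e^K$ is unitary, and
\[
e^K(\Theta+B)e^{-K}=\Theta+(B+K\Theta-\Theta K)+O(\|B\|^2).
\]
The matrix in parentheses on the right is the block diagonal part of $B$ with respect to the eigenspaces of $\Theta$. Weyl's inequality gives the claim.
\end{proof}

\subsection{Reduction to the signal block}

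From here to the end of Appendix~\ref{app:fluct}, the noise is Gaussian. Its law is invariant under real orthogonal conjugation, so we may take $u_j=e_{2j-1}$ and $v_j=e_{2j}$. Put $N=n-2r$. In the basis $w_1,\ldots,w_{2r},e_{2r+1},\ldots,e_n$,
\begin{equation}\label{eq:block}
H=\begin{pmatrix}\Theta+n^{-1/2}A&n^{-1/2}Z^*\\ n^{-1/2}Z&W^\circ\end{pmatrix},
\qquad A=\ii U^*\mathcal E_nU,\qquad Z=\ii\Gamma V.
\end{equation}
Here $W^\circ$ is the lower right $N\times N$ block of $W$, the matrix $\Gamma$ is the lower left $N\times2r$ block of $\mathcal E_n$, and $V$ is the unitary matrix formed by the first $2r$ rows of $U$. The matrices $A$, $Z$, and $W^\circ$ are independent, and the law of $A$ does not depend on $n$.

For $j\le r$, the $j$th column of $Z$ is $(\Gamma e_{2j}+\ii\Gamma e_{2j-1})/\sqrt2$. Hence the first $r$ columns of $Z$ have i.i.d.\ standard complex Gaussian entries. The upper left $r\times r$ block of $A$ is a standard $\mathrm{GUE}(r)$ matrix, because $A_{jj}=\eps_{2j-1,2j}$ and
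\[
A_{jk}=\tfrac12(\eps_{2j-1,2k}-\eps_{2j,2k-1})+\tfrac{\ii}2(\eps_{2j-1,2k-1}+\eps_{2j,2k}),\qquad j<k\le r.
\]

Let $\xi_1\ge\cdots\ge\xi_N$ be the eigenvalues of $W^\circ$, with orthonormal eigenvectors $q_1,\ldots,q_N$ chosen as functions of $W^\circ$. Define
\[
R(z)=(z-W^\circ)^{-1},\qquad g_n(z)=\frac1n\Tr R(z),\qquad
M(x)=\Theta+\frac{A}{\sqrt n}+\frac{Z^*R(x)Z}{n}.
\]

\begin{lemma}\label{lem:inertia}
If $x>\xi_1$ and $j\le2r$, then $\lambda_j\le x$ if and only if $\lambda_j(M(x))\le x$.
\end{lemma}

\begin{proof}
By block elimination in \eqref{eq:block}, $H-x$ is congruent to $(M(x)-x)\oplus(W^\circ-x)$. The second summand is negative definite. By Sylvester's law of inertia, $H$ and $M(x)$ have equally many eigenvalues above $x$.
\end{proof}

Writing $Q(T)=n^{-1/2}\bigl(Z^*TZ-(\Tr T)I\bigr)$, we have
\begin{equation}\label{eq:M}
M(x)=\Theta+g_n(x)I+n^{-1/2}Y(x),\qquad Y(x)=A+Q(R(x)).
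\end{equation}
For a fixed Hermitian $T$, Wick's formula bounds the second absolute moment of each entry of $\Gamma^\top T\Gamma-(\Tr T)I$ by $2\Tr T^2$. Since $V$ is unitary, every Hermitian $T$ determined by $W^\circ$ satisfies
\begin{equation}\label{eq:Q}
\E\bigl[\|Q(T)\|^2\bigm|W^\circ\bigr]\le\frac{8r^2}{n}\Tr T^2.
\end{equation}

\subsection{Estimates for the noise minor}

The next statement, which involves no signal, is the one random matrix result that we import for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:null}
We have $n^{2/3}(\xi_1-2)\Rightarrow\TW_2$. In particular, $\xi_1\to2$ in probability.
\end{proposition}

\begin{proof}
Let $p=\lfloor N/2\rfloor$ and $\nu=N-p-1/2$. The numbers $y_a=n\xi_a^2/2$, $a\le p$, have joint density proportional to
\[
\prod_{a\le p}y_a^{\nu-p}e^{-y_a}\prod_{a<b\le p}(y_a-y_b)^2,\qquad y_1>\cdots>y_p>0;
\]
see \citet[equation~(2.1)]{DF}. For this density, with $p\to\infty$ and any real $\nu=\nu_p>p-1$, \citet[Theorem~1.4]{RRV} show that
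\[
\frac{(p\nu)^{1/6}}{(\sqrt p+\sqrt\nu)^{4/3}}\Bigl(y_1-(\sqrt p+\sqrt\nu)^2\Bigr)\Longrightarrow\TW_2.
\]
For either parity of $N$, the centering is $2n+O(1)$ and the prefactor is asymptotic to $1/(2n^{1/3})$. Thus $n^{2/3}(\xi_1^2-4)/4\Rightarrow\TW_2$, and the claim follows because $\xi_1\ge0$.
\end{proof}

Consequently, for $x$ near a fixed $\rho>2$, the matrix $R(x)$ is defined and has bounded norm with probability tending to one. We disregard the complementary event. An estimate is said to hold \emph{on} an event if it holds after multiplication by the indicator of that event. Set
\[
\delta=n^{-7/10},\qquad\text{so that}\qquad n^{-3/4}(\log n)^{3/2}\ll\delta\ll n^{-2/3}.
\]

\begin{lemma}\label{lem:trace}
Fix $t\in\R$ and $\rho>2$.
\begin{enumerate}
\item[(i)] If $x=\rho+tn^{-1/2}$, then $g_n(x)=g(\rho)+tg'(\rho)n^{-1/2}+o_\P(n^{-1/2})$. Moreover, $n^{-1}\Tr R(\rho)^2\to-g'(\rho)$ in probability.
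\item[(ii)] If $x=2+tn^{-2/3}$, then $g_n(x)=1+o_\P(1)$ on the event $\{\xi_1\le x-\delta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases put $\eta=n^{-1/2}\log n$, $z=x+\ii\eta$, $R=R(z)$, and $h=\E g_n(z)$. Note that $\Im g_n(z)=-\eta n^{-1}\Tr R^*R<0$, so $\E|\Im g_n(z)|=|\Im h|$. The derivatives of $R$ with respect to the standard Gaussian variables in $W^\circ$ are the matrices $n^{-1/2}RD_{ab}R$. The Gaussian Poincar\'e inequality, \eqref{eq:D}, and $\|R\|\le1/\eta$ give
\begin{equation}\label{eq:var}
\E|g_n(z)-h|^2\le\frac2{n^3}\E\Tr\bigl[(R^*R)^2\bigr]\le\frac{2|\Im h|}{n^2\eta^3}.
\end{equation}
Gaussian integration by parts and \eqref{eq:D} give
\[
zh-\frac Nn=\frac1n\E\Tr(W^\circ R)=\frac1{n^2}\E\bigl[(\Tr R)^2-\Tr(R^\top R)\bigr]=\E g_n(z)^2-\frac h{nz}.
\]
The last step uses $R^\top=(z+W^\circ)^{-1}$, which implies $R^\top R=(R+R^\top)/(2z)$. Write $\E g_n(z)^2=h^2+\E(g_n(z)-h)^2$ and divide by $ch$, where $c=\sqrt{N/n}=1+O(n^{-1})$. By \eqref{eq:var},
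\[
z':=\frac hc+\frac ch=z+O\Bigl(\frac1n+\frac1{n^2\eta^3}\Bigr)=z+o(n^{-1/2}).
\]
For large $n$ we have $\Im z'>0>\Im h$, and therefore $h=c\,g(z')$.

To return to the real axis, observe that for $x>\xi_1$,
\begin{equation}\label{eq:real}
0\le g_n(x)-\Re g_n(z)=\frac1n\sum_{a=1}^N\frac{\eta^2}{(x-\xi_a)|z-\xi_a|^2}\le\frac{\eta\,|\Im g_n(z)|}{x-\xi_1}.
\end{equation}

(i) Taylor expansion of $g$ at $\rho$ gives $\Re h=g(\rho)+tg'(\rho)n^{-1/2}+o(n^{-1/2})$ and $\Im h=O(\eta)$. Hence \eqref{eq:var} is $o(n^{-1})$ and \eqref{eq:real} is $O_\P(\eta^2)$. This proves the expansion. Subtract its instances $t=1$ and $t=0$. Since $|g_n''|\le2(\rho-\xi_1)^{-3}$ on $[\rho,\infty)$, we obtain $-n^{-1}\Tr R(\rho)^2=g_n'(\rho)=g'(\rho)+o_\P(1)$.

(ii) Now $|z'-2|=O(\eta)$, so $h=1+O(\eta^{1/2})$. Hence \eqref{eq:var} tends to zero, and on $\{\xi_1\le x-\delta\}$ the bound in \eqref{eq:real} is $O_\P(\eta^{3/2}/\delta)=o_\P(1)$.
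\end{proof}

\section{Eigenvalue fluctuations}\label{app:fluct}

Fix real numbers $t_1,\ldots,t_m$. For $j=p_\ell+b$ with $1\le b\le k_\ell$, put $x_j=\rho_\ell+t_jn^{-1/2}$. Define
\[
\mathcal O_n=\{\lambda_j\le x_j\text{ for all }j\le m\},\qquad
\Psi=\P\bigl(\kappa_\ell^{-1/2}\lambda_b(\mathcal G_\ell)\le t_{p_\ell+b}\text{ for all }\ell,b\bigr).
\]
If $m=0$, then $\mathcal O_n$ is the sure event and $\Psi=1$.

\subsection{Outlier fluctuations}

\begin{proposition}\label{prop:outliers}
We have $\P(\mathcal O_n\mid W^\circ)\to\Psi$ in $L^1$.
\end{proposition}

\begin{proof}
Let $Y_\ell$ and $A_\ell$ be the principal blocks of $Y(\rho_\ell)$ and $A$ with indices $p_\ell+1,\ldots,p_\ell+k_\ell$. Let $Z_\ell$ consist of the corresponding columns of $Z$. Then
\[
Y_\ell=A_\ell+\frac1{\sqrt n}\sum_{a=1}^N\frac{\zeta_{\ell a}\zeta_{\ell a}^*-I}{\rho_\ell-\xi_a},\qquad \zeta_{\ell a}=Z_\ell^*q_a.
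\]
Given $W^\circ$, the $\zeta_{\ell a}$ are standard complex Gaussian vectors, the $A_\ell$ are standard GUE matrices, and all of them are independent. The centered matrix $\zeta_{\ell a}\zeta_{\ell a}^*-I$ has the same covariance as $\mathcal G_\ell$. Indeed, diagonalizing a Hermitian matrix $B$ shows that
\[
\operatorname{Var}(\zeta_{\ell a}^*B\zeta_{\ell a})=\Tr B^2=\operatorname{Var}\Tr(B\mathcal G_\ell).
\]
By Proposition~\ref{prop:null} and Lemma~\ref{lem:trace}(i), every subsequence has a further subsequence along which, almost surely, $\xi_1\to2$ and $n^{-1}\sum_a(\rho_\ell-\xi_a)^{-2}\to\kappa_\ell-1$ for all $\ell$. Along it the weights $(\rho_\ell-\xi_a)^{-1}$ are eventually bounded, so Lyapunov's theorem applies conditionally on $W^\circ$. Thus the conditional law of $(Y_\ell)_{\ell\le s}$ converges weakly, in probability, to the law of $(\sqrt{\kappa_\ell}\,\mathcal G_\ell)_{\ell\le s}$. The eigenvalues of $\mathcal G_\ell$ have no atoms, so
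\begin{equation}\label{eq:clt}
\P\bigl(\lambda_b(Y_\ell)\le\kappa_\ell t_{p_\ell+b}\text{ for all }\ell,b\bigm|W^\circ\bigr)\longrightarrow\Psi
\end{equation}
in probability and, by boundedness, in $L^1$.

Now let $j=p_\ell+b$. Since $\|R(x_j)-R(\rho_\ell)\|=O_\P(n^{-1/2})$, the bound \eqref{eq:Q} gives $Y(x_j)=Y(\rho_\ell)+o_\P(1)$ and $Y(\rho_\ell)=O_\P(1)$. Apply Lemma~\ref{lem:pert} to \eqref{eq:M}, and then use Lemma~\ref{lem:trace}(i) and \eqref{eq:g}:
\begin{align*}
\sqrt n\bigl(\lambda_j(M(x_j))-x_j\bigr)
&=\lambda_b(Y_\ell)+\sqrt n\bigl(\vartheta_\ell+g_n(x_j)-x_j\bigr)+o_\P(1)\\
&=\lambda_b(Y_\ell)-\kappa_\ell t_j+o_\P(1).
\end{align*}
The limit law of $\lambda_b(Y_\ell)$ has no atoms, and $\P(x_j>\xi_1)\to1$. By Lemma~\ref{lem:inertia}, $\mathcal O_n$ therefore differs from the event in \eqref{eq:clt} by an event of probability $o(1)$.
\end{proof}

Taking expectations gives $\P(\mathcal O_n)\to\Psi$ for all $t_1,\ldots,t_m$. In view of \eqref{eq:g}, this is \eqref{eq:main-outliers}. Strengths equal to one have not been excluded so far.

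\subsection{Edge fluctuations}

\begin{proposition}\label{prop:edge}
Suppose that no $\theta_j$ equals one. Fix $t\in\R$ and let $x=2+tn^{-2/3}$. Then the events $\{\lambda_{m+1}\le x\}$ and $\{\xi_1\le x\}$ differ by an event of probability $o(1)$.
\end{proposition}

\begin{proof}
Proposition~\ref{prop:null} and the continuity of $F_2$ give $\P(|\xi_1-x|<\delta)\to0$. It suffices to show that
\begin{equation}\label{eq:two}
\P(\xi_1\le x-\delta,\ \lambda_{m+1}>x)\to0,\qquad
\P(\xi_1\ge x+\delta,\ \lambda_{m+1}\le x)\to0.
\end{equation}

On $\{\xi_1\le x-\delta\}$, Lemma~\ref{lem:trace}(ii) gives $g_n(x)=1+o_\P(1)$. On the same event $n^{-1}\Tr R(x)^2\le g_n(x)/\delta$, so \eqref{eq:Q} yields $Y(x)=O_\P(\delta^{-1/2})=o_\P(\sqrt n)$. The number $\lambda_{m+1}(\Theta)$ equals $\theta_{m+1}<1$ if $m<r$, and $-\theta_r$ if $m=r$. By \eqref{eq:M}, on this event,
\begin{equation}\label{eq:edge-limit}
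\lambda_{m+1}(M(x))=\lambda_{m+1}(\Theta)+1+o_\P(1),\qquad\text{where }\lambda_{m+1}(\Theta)+1<2.
\end{equation}
Since $x\to2$, Lemma~\ref{lem:inertia} gives the first limit in \eqref{eq:two}.

For the second, let $q=(0,q_1)\in\C^{2r}\oplus\C^N$. By \eqref{eq:block}, $(H-\xi_1)q=(n^{-1/2}Z^*q_1,0)$. This vector is orthogonal to $q$, and its expected squared norm is $2r/n$. If $m=0$, then $\lambda_1\ge q^*Hq=\xi_1$ and we are done. If $m\ge1$, then $H$ has no eigenvalue strictly between $\lambda_{m+1}$ and $\lambda_m$, which gives Temple's inequality
\[
0\le q^*(H-\lambda_m)(H-\lambda_{m+1})q=\|(H-\xi_1)q\|^2+(\lambda_m-\xi_1)(\lambda_{m+1}-\xi_1).
\]
By \eqref{eq:main-outliers}, $\lambda_m-\xi_1\to\rho_s-2>0$ in probability. Hence $\max\{\xi_1-\lambda_{m+1},0\}=O_\P(n^{-1})=o_\P(\delta)$, and the second limit follows.
\end{proof}

\subsection{Joint fluctuations: proof of Theorem~\ref{thm:main}}

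We have already proved \eqref{eq:main-outliers}. Suppose that no $\theta_j$ equals one, and let $x=2+tn^{-2/3}$. By Propositions~\ref{prop:edge}, \ref{prop:outliers}, and~\ref{prop:null},
\[
\P\bigl(\mathcal O_n\cap\{\lambda_{m+1}\le x\}\bigr)
=\E\bigl[\one_{\{\xi_1\le x\}}\P(\mathcal O_n\mid W^\circ)\bigr]+o(1)\longrightarrow F_2(t)\,\Psi.
\]
As $t_1,\ldots,t_m,t$ are arbitrary, \eqref{eq:main-outliers} and \eqref{eq:main-edge} hold jointly, with independent limits.\qed

\section{First-order eigenvalue asymptotics}\label{app:first}

We return to general noise satisfying Assumption~\ref{ass:noise}, and use three classical results.
\begin{enumerate}
\item[(a)] \textit{Semicircle law.} The empirical spectral measure of $W$ converges weakly to $\mu_{\rm sc}$ almost surely \citep[Theorem~2.5]{BS}.
\item[(b)] \textit{Bai--Yin theorem.} For any array as in Assumption~\ref{ass:noise}, with variance $\tau^2$, we have $n^{-1/2}\|\mathcal E_n\|\to2\tau$ almost surely \citep[Theorem~2.12]{Bai}.
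\item[(c)] \textit{Talagrand's inequality.} A convex $\Lambda$-Lipschitz function of independent variables in $[-L,L]$ deviates from its median by more than $t$ with probability at most $4\exp(-t^2/(16L^2\Lambda^2))$ \citep{Talagrand}.
\end{enumerate}

\subsection{The compressed resolvent}

\begin{lemma}\label{lem:iso}
For each $x>2$, almost surely $U^*(x-W)^{-1}U\to g(x)I$.
\end{lemma}

\begin{proof}
By polarization, it suffices to show that $u^*(x-W)^{-1}u\to g(x)$ almost surely for nonrandom unit vectors $u\in\C^n$. Replace each $\eps_{ab}$ by $\psi(\eps_{ab})$, where $\psi$ is bounded and $\psi(\eps_{ab})$ has mean zero and variance one. The $L^2$ distance $\tau$ between these two variables can be made arbitrarily small. By (b) and the resolvent identity, the replacement changes $(x-W)^{-1}$ by at most $2\tau(x-2)^{-2}+o(1)$ in norm, almost surely. We may therefore assume that $|\eps_{ab}|\le L$.

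\smallskip
\noindent\textit{Expectation.}
Fix $z$ with $\Im z>0$ and put $G=(z-W)^{-1}$. Constants $C$ depend only on $z$ and $L$. For $a<b$, write $D=D_{ab}$, let $G_t$ be $G$ with $\eps_{ab}$ replaced by $t\in[-L,L]$, and let $f(t)=u^*DG_tu$. The identity $G_t=G+n^{-1/2}(t-\eps_{ab})G_tDG$ gives $\|DG_tu\|\le C\|DGu\|$. Hence
\[
|f''(t)|=\frac2n\bigl|u^*DG_tDG_tDG_tu\bigr|\le\frac Cn\|Du\|\,\|DGu\|.
\]
Taylor expansion at zero shows that $|\E\eps_{ab}f(\eps_{ab})-\E f'(\eps_{ab})|\le C\E\sup_t|f''(t)|$. By \eqref{eq:D}, $\sum_{a<b}D_{ab}^2=(n-1)I$, so the Cauchy--Schwarz inequality bounds the sum of these errors over $a<b$ by $C$. Using \eqref{eq:D} again,
\begin{align*}
z\E u^*Gu-1=\E u^*WGu
&=\frac1n\sum_{a<b}\E u^*D_{ab}GD_{ab}Gu+O(n^{-1/2})\\
&=\E\Bigl[\frac{\Tr G}{n}\,u^*Gu\Bigr]+O(n^{-1/2}).
\end{align*}
By (a) and bounded convergence, $\E u^*Gu\to1/(z-g(z))=g(z)$. The continuity theorem for Stieltjes transforms now gives $\E u^*\varphi(W)u\to\int\varphi\,d\mu_{\rm sc}$ for every bounded continuous $\varphi$.

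\smallskip
\noindent\textit{Concentration.}
Take $K>1/(x-2)$ and $\varphi(t)=1/\max\{x-t,1/K\}$, so that $\int\varphi\,d\mu_{\rm sc}=g(x)$. Set
\[
F=\max_{\|y\|\le K}\bigl\{2\Re(u^*y)-y^*(x-W)y\bigr\}.
\]
As a function of $(\eps_{ab})$, this is a maximum of affine functions with Lipschitz constants at most $K^2\sqrt{2/n}$. By (c) and the Borel--Cantelli lemma, $F-c_n\to0$ almost surely, where $c_n$ is a median of $F$. By (b), almost surely $\|W\|\le x-1/K$ for large $n$. The maximum is then attained at $y=(x-W)^{-1}u$, and
\[
F=u^*(x-W)^{-1}u=u^*\varphi(W)u.
\]
The last expression is bounded, so $c_n$ is bounded and $c_n-\E u^*\varphi(W)u\to0$. Thus $c_n\to g(x)$.
\end{proof}

\subsection{Outlier locations: proof of Theorem~\ref{thm:first}}

We prove slightly more. Let $B$ be any fixed real diagonal $2r\times2r$ matrix, and let $\beta_1\ge\cdots\ge\beta_d$ be those of its entries that exceed one. We claim that, almost surely, for each fixed $j$,
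\begin{equation}\label{eq:general}
\lambda_j(W+UBU^*)\longrightarrow
\begin{cases}\beta_j+1/\beta_j,&j\le d,\\ 2,&j>d.\end{cases}
\end{equation}
The theorem is the case $B=\Theta$.

Take a rational $x>2$ that is not one of these limits. By (b), $G=(x-W)^{-1}$ is eventually positive definite. Then $W+UBU^*-x$ is congruent to $G^{1/2}UBU^*G^{1/2}-I$. The nonzero eigenvalues of $G^{1/2}UBU^*G^{1/2}$ are those of $BU^*GU$, and this matrix tends to $g(x)B$ by Lemma~\ref{lem:iso}. So the number of eigenvalues of $W+UBU^*$ above $x$ is eventually
\[
\#\{j\le d:\beta_jg(x)>1\}=\#\{j\le d:\beta_j+1/\beta_j>x\}.
\]
As $x$ is arbitrary, this proves \eqref{eq:general} except for the lower bound when $j>d$. That bound follows from Weyl's inequality $\lambda_j(W+UBU^*)\ge\lambda_{j+2r}(W)$ and (a).\qed

\section{Factor recovery: proof of Theorem~\ref{thm:angles}}\label{app:angles}

Let $k\in\{j-1,j\}$ and $w\in\{w_j,\overline{w_j}\}$. For large $n$, let $P_k$ be the spectral projection of $H$ for its $k$ largest eigenvalues, with $P_0=0$. Let $\Phi_n(t)$ be the sum of the $k$ largest eigenvalues of $H+tww^*$. Ky Fan's maximum principle gives
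\[
\Phi_n(t)\ge\Tr\bigl(P_k(H+tww^*)\bigr)=\Phi_n(0)+t\,w^*P_kw.
\]
Adding $tww^*$ changes one diagonal entry of $\Theta$. By \eqref{eq:general}, almost surely $\Phi_n(t)-\Phi_n(0)$ converges for every small rational $t$. The limit is $t+(\theta_j+t)^{-1}-\theta_j^{-1}$ if $(k,w)=(j,w_j)$, and zero in the other three cases. Divide by $t$ and let $t\to0$ from each side. It follows that $w^*P_kw$ tends to $1-\theta_j^{-2}$ in the first case and to zero in the others.

Put $\alpha=w_j^*\widehat w_j$ and $\beta=w_j^\top\widehat w_j$. Since $P_j-P_{j-1}=\widehat w_j\widehat w_j^*$, we have shown that $|\alpha|^2\to1-\theta_j^{-2}$ and $\beta\to0$ almost surely. The projection $\widehat\Pi_j$ is the sum of $\widehat w_j\widehat w_j^*$ and its complex conjugate. Therefore
\[
(w_j\ \ \overline{w_j})^*\,\widehat\Pi_j\,(w_j\ \ \overline{w_j})
=\begin{pmatrix}|\alpha|^2+|\beta|^2&2\alpha\overline\beta\\ 2\overline\alpha\beta&|\alpha|^2+|\beta|^2\end{pmatrix}
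\longrightarrow\bigl(1-\theta_j^{-2}\bigr)I_2.
\]
A scalar matrix is unaffected by the unitary change of basis from $(w_j,\overline{w_j})$ to $(u_j,v_j)$.\qed

\end{document}
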